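# THE DETERMINANT TEST FOR PIECEWISE LINEAR EQUATIONS BEYOND BRANCHING NUMBER FOUR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kaneko and Pang related the n by dn linear complementarity problem to Kojima's determinant test: a piecewise linear map on a cubic subdivision of Rⁿ is bijective exactly when its Jacobian determinants are nonzero and of one sign. This paper examines how far the subdivision can be generalized. Kuhn and Löwen proved that the test remains valid if no face of codimension two lies in more than four cells. First, we show that their condition is also necessary for hyperplane arrangements, and for complete simplicial fans which have dimension at most three or at most n+3 rays. Next, we show that n+3 is sharp: for every n ≥ 9 the test is valid on a complete simplicial fan with n+4 rays which violates the condition. Finally, we prove that in unrestricted dimension no local structure is excluded among normal fans of simple polytopes. Every simple polytope has the same normal fan as a face of a simple polytope on whose normal fan the test is valid.

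## 1. INTRODUCTION

Let Σ be a finite polyhedral subdivision of Rⁿ, n ≥ 2, and let G : Rⁿ → Rⁿ be continuous and affine on each cell of Σ. For an n-vector h, consider the problem of finding x such that

(1.1)  G(x) = h.

The map G is *coherently oriented* if its Jacobian determinants on the cells are nonzero and have a common sign. This is necessary for (1.1) to have a unique solution for every h. We say that Σ has the *H-property* if it is also sufficient, that is, if every coherently oriented map on Σ is a homeomorphism.

The subdivision into orthants has the H-property by the theorem of Samelson, Thrall and Wesler [11], and cubic subdivisions have it by a theorem of Kojima [6]. Kaneko and Pang [4, Section 2.2] showed that Kojima's theorem is equivalent to the characterization of uniquely solvable n by dn linear complementarity problems by the P-property. They also stressed how restrictive it is to require a cubic subdivision.

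The principal extension is due to Kuhn and Löwen. The *branching number* of Σ is the largest number of cells containing a face of codimension two.

**Theorem 1** (Kuhn and Löwen [7]). Every subdivision with branching number at most four has the H-property.

This includes Robinson's theorem on normal maps [10], as was shown by Ralph [9]. Scholtes [12] proved more generally that it suffices, for some j ≥ 2, that faces of codimension j exist and that each lies in at most 2j cells. The number four cannot simply be increased, since five sectors of the plane can be wrapped twice around the origin. This classical example leaves open whether *every* subdivision with larger branching number admits such a map.

We study this question mainly for *complete simplicial fans*, which are subdivisions of Rⁿ into cones with linearly independent generators. On such a fan the images of the generators can be prescribed freely, so the H-property cannot hold merely because continuity leaves few maps.

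The paper has two aims: (i) to identify classes in which Theorem 1 cannot be improved, and (ii) to construct simplicial fans with the H-property which are outside the scope of [7] and [12]. Section 2 deals with (i). Section 3 introduces a pivoting property of simple polytopes, which is used in Section 4 for (ii). To our knowledge, no complete simplicial fan with the H-property and branching number above four was previously known.

## 2. WINDING NUMBERS AND THE CONVERSE OF THEOREM 1

**Notations.** A simple polytope will be given in the form

(2.1)  Q = {x : Ax = b, x ≥ 0},

where A has r independent rows and every point of Q has at least r positive coordinates. Every simple polytope has such a form, with its slacks as variables. The support of a vertex v is its *basis* B(v). Any j nonbasic variables at v span a j-face containing v. Each edge of a 2-face is defined by the vanishing of one variable, called a *side* of the face. The other variables in the support of the face are positive throughout it. Thus a 2-face has at most r+2 edges.

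The normal fan of Q is complete and simplicial, and its cones of codimension j correspond to the j-faces of Q. Its branching number is the largest number of edges of a 2-face. See [2] for these standard facts.

### 2.1 Winding Numbers

Let G be coherently oriented on a complete simplicial fan Σ. We may take G(0) = 0. For a cone τ, the cones containing τ project to a complete simplicial fan Σ/τ in Rⁿ/span τ. The map G induces a map from this fan to Rⁿ/span G(τ). The induced map is coherently oriented, because the linear pieces of G around τ agree on span τ. If Σ is the normal fan of Q, then Σ/τ is the normal fan of the corresponding face.

When τ has codimension two, the induced map wraps a plane a positive integral number of times around the origin. We denote this *winding number* by w(τ), or by w(F) if τ corresponds to a 2-face F. It is unchanged on passing from Q to a face containing F.

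The next lemma collects known facts. Part (b) is the Riemann–Hurwitz formula, and (c) is the covering argument behind Theorem 1.

**Lemma 1.**

(a) If a cone τ of codimension two lies in k cells, then 1 ≤ w(τ) < k/2.

(b) If n = 3, the numbers w(τ) − 1, taken over the rays, have an even sum, and none exceeds the sum of the others.

(c) If all winding numbers equal one, G is a homeomorphism. Otherwise the images of two cells have a common interior point.

*Proof.* For (a), each of the k image angles lies strictly between 0 and π.

For (b), let Σ have N rays, and hence 2N − 4 cells. The image cones give equally oriented spherical triangles. These cover almost every point of the sphere the same number D of times. Computing their total area by angular excess gives

4πD = 2π ∑ w(τ) − π(2N − 4).

Hence ∑ (w(τ) − 1) = 2(D − 1). Generic points near G(τ) are covered at least w(τ) times, so w(τ) ≤ D. Thus each term is at most half of the sum.

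The first assertion of (c) is clear for n = 2. Let n ≥ 3, and let u generate a ray. By induction, the map induced modulo u is injective. Suppose that x and x′ lie in cones containing u and that G(x) = G(x′). Then, after interchanging them if necessary, x′ = x + tu with t ≥ 0. So G(x′) = G(x) + tG(u), and t = 0.

It follows that x ↦ G(x)/‖G(x)‖ is locally injective on the unit sphere. By invariance of domain and compactness it is a covering map. The sphere is simply connected, so this map, and therefore G, is a homeomorphism.

If instead w(τ) ≥ 2, two image sectors in the quotient plane have a common interior point. Lift this point and add a large vector from the relative interior of G(τ). This gives the second assertion. ∎

### 2.2 Classes in Which Theorem 1 Is Best Possible

**Theorem 2.** Let Σ be one of the following:

(i) the subdivision cut out by finitely many hyperplanes;

(ii) a complete simplicial fan in Rⁿ with at most n+3 rays;

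(iii) a complete simplicial fan in R² or R³.

Then Σ has the H-property if and only if its branching number is at most four.

*Proof.* In view of Theorem 1, we assume that the branching number is at least five and construct a coherently oriented map which is not injective.

(i) Three of the hyperplanes share a flat of codimension two. They cut a transversal plane into six sectors. Map these linearly onto consecutive sectors of angle 2π/3, and take the product with the identity on the flat.

For the remaining parts, note that the H-property of a complete simplicial fan depends only on its combinatorial type. Indeed, a combinatorial isomorphism extends to a homeomorphism which is linear on each cone.

(ii) By Mani's theorem [8], a piecewise linear (n−1)-sphere with at most n+3 vertices is the boundary complex of a simplicial polytope. We may therefore take Σ to be the normal fan of a polytope (2.1) with r ≤ 3. Necessarily r = 3, and some 2-face is a pentagon. After scaling the variables and performing row operations, the equations read

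∑ x_i = 1,  ∑ x_i a_i = 0,

with nonzero a_i ∈ R². The bases of the vertices are the triples whose triangle contains the origin in its interior.

Let θ_i be the argument of a_i, and let Ã have the columns (1, cos 2θ_i, sin 2θ_i)ᵀ. Let the rows of U and M be bases of the kernels of A and Ã, respectively. The cell belonging to a basis B is generated by the columns u_i of U with i ∉ B. Define G by sending u_i to the i-th column of M.

Complementary maximal minors of orthogonally complementary row spaces are proportional, up to signs depending only on the index sets. Hence the Jacobian determinant on the cell of B is a fixed nonzero multiple of det Ã_B / det A_B. Write B = {i, j, l} in counterclockwise order. Then det A_B > 0, while

det Ã_B = 4 sin(θ_j − θ_i) sin(θ_l − θ_j) sin(θ_l − θ_i) < 0.

So G is coherently oriented.

Number the five vectors in the support of the pentagon a₀, …, a₄ counterclockwise. Any four of them surround the origin, so any two consecutive angles have sum less than π. Consequently B = {0,2,3} and B′ = {1,3,4} are bases of vertices.

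The pointed cones generated by {a₂, a₄} and by {a₀, a₁} meet only at the origin. Choose a linear function ψ which is positive on the first pair and negative on the second, and put

f_i = det(a₃, a_i) ψ(a_i) / ‖a_i‖².

A quadratic form on the unit circle is a combination of 1, cos 2θ and sin 2θ. Thus f lies in the row space of Ã, and Mf = 0. Moreover f₁, f₄ > 0, f₀, f₂ < 0 and f₃ = 0. We can therefore write f = x − x′, where x and x′ are nonnegative and have as supports the complements of B and B′. Then Ux and Ux′ are interior to different cells and have the same image.

(iii) In R², with k ≥ 5 rays, map the sectors onto consecutive sectors of angle 4π/k.

In R³ we use induction on the number N of rays. The case N ≤ 6 is covered by (ii), so let N ≥ 7. The fan determines a triangulation K of the sphere. By the theory of Steinitz [13], some edge of K can be contracted to give a triangulation K′ with N − 1 vertices, and K′ is again realized by a fan.

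We can arrange that K′ has a vertex of degree at least five. By Euler's formula this is automatic unless K′ is the octahedron. In that case K is a pentagonal bipyramid, or an octahedron with one triangle divided into three. In the former, contract instead an edge at an apex. In the latter, contract an edge of the opposite triangle. A vertex of degree five remains in both cases.

By induction and Lemma 1(c), there are vectors m_a for the vertices of K′ such that every oriented triangle has positive determinant and two of the image cones have overlapping interiors. These conditions are open, so we may assume that any three of the vectors are independent.

Let vv′ be the contracted edge, with incident oriented triangles (v, v′, a) and (v′, v, b). Give v the vector m_v of the contracted vertex. Choose y with

det(m_v, y, m_a) > 0 > det(m_v, y, m_b),

and give v′ the vector m_v + εy. For small ε > 0 all triangles of K have positive determinant, and the overlap persists. ∎

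## 3. A PIVOTING PROPERTY OF SIMPLE POLYTOPES

A pivot from a vertex v of (2.1) to an adjacent vertex v′ defines a bijection π : B(v) → B(v′). It sends the leaving variable to the entering variable and fixes the others. A closed path of pivots therefore permutes a basis. This is the counterpart, for basic variables, of the projectivities studied by Joswig [3].

**Definition 1.** A *labeling* of Q is a family of functions g_v : B(v) → Z/2, one for each vertex, such that g_{v′}∘π − g_v is constant on B(v) for every pivot from v to v′. We call Q, with its given system (2.1), *mixing* if in every labeling all the functions g_v are constant.

Since the graph of Q is connected, it is enough to establish constancy at one vertex.

**Lemma 2.** Let v lie on a 2-face with an odd number k of edges. In any labeling, g_v is constant on the k − 2 sides of that face which belong to B(v).

*Proof.* Number the sides 1, …, k cyclically, with 1 and 2 vanishing at v. Going once around the face performs the replacements

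3→1, 4→2, …, k→k−2, 1→k−1, 2→k.

The resulting permutation π of {3, …, k} is subtraction of 2 modulo k − 2. This is a single cycle of odd length. The function g_v∘π − g_v is constant, and summing it over the cycle shows that it is zero. ∎

**Example 1:** A polygon with an odd number k of edges, written with its k slacks as variables, is mixing. Here r = k − 2.

**Example 2:** Let Q be any polytope (2.1) with r ≥ 3. We construct a mixing polytope having a face with the same normal fan as Q.

Fix a vertex v and scale the variables so that its tableau has the matrix (I, T) and right-hand side (1, …, 1)ᵀ. For each triple {i, j, l} ⊂ B(v), adjoin two variables with the columns

e_i + (2/3)e_l  and  e_j + (2/3)e_l,

where the e_i are unit vectors. Since Q is bounded, some y satisfies yᵀ(I, T) > 0. Then y > 0, so the enlarged polyhedron is bounded too.

At v, the two new variables span the pentagon 0 ≤ s, t ≤ 1, s + t ≤ 3/2. Its sides which are basic at v are i, j and l. A small generic change of the right-hand side makes the enlarged system nondegenerate. It preserves the feasible bases, and hence the normal fans, of Q and of these pentagons. By Lemma 2, every g_v is constant on every triple in B(v). So the enlarged polytope is mixing.

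## 4. A SPECIAL CLASS OF FANS

The two results of this section show that the converse of Theorem 1 fails for general simplicial fans.

**Theorem 3.** Let r ≥ 4 be even and let n ≥ 2r+1. There is a simple n-polytope with n+r facets whose normal fan has the H-property and has branching number r+2.

**Theorem 4.** For every simple polytope Q there is a simple polytope P such that the normal fan of P has the H-property, and some face of P has a normal fan linearly isomorphic to that of Q.

We make three remarks before the proofs. First, the case r = 4 shows that n+3 cannot be replaced by n+4 in Theorem 2. The branching number r+2 is the largest possible with n+r facets.

Second, Theorem 4 says that the normal fan of an arbitrary simple polytope, multiplied by a linear space, occurs in the neighborhood of a point in a fan with the H-property. The dimension of P may be much larger than that of Q.

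Third, the fans of Theorem 3 violate Scholtes' condition for every j ≥ 2. A j-face containing a 2-face with five or more edges has at least j+3 facets. A simple j-polytope with f facets has at least (j−1)f − (j+1)(j−2) vertices [1]. So that face has at least 3j − 1 > 2j vertices.

Both theorems rest on the following proposition.

**Proposition 1.** Let Q be mixing, and let F be a 2-face of Q with k ≥ 5 edges. There is a mixing polytope P, having a copy of Q as a face, such that every coherently oriented map on the normal fan of P satisfies:

(4.1)  w(F) = 1;

(4.2)  if w = 1 on all 2-faces of Q, then w = 1 on all 2-faces of P.

### 4.1 The Construction

We duplicate columns of A, which is the wedge operation of Klee and Walkup [5], and then add one inequality.

Let v₁, …, v_k be the vertices of F in cyclic order. Let α and β be the sides defining the edges v_k v₁ and v_{k−1} v_k, respectively. There exist a linear function λ(x) = ∑ λ_i x_i and numbers t₂ > t₃ > … > t_{k−2} such that, for 2 ≤ s ≤ k−2,

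(4.3)  λ + t_s x_α is negative at v₁, …, v_s and positive at all other vertices of Q.

To see this, start with any λ satisfying λ(v₁) < 0 < λ(v_k). As t decreases, the zero line of λ + t x_α in the plane of F turns about an interior point of the edge v_k v₁. It passes v₂, …, v_{k−1} one at a time, which gives the t_s. Then add to λ a large multiple of the sum of the variables vanishing on F.

Fix an integer m ≥ 1. We assign to each index i a finite set L_i of *levels*:

- Put λ_α + t_s in L_α for 2 ≤ s ≤ k−2, and put λ_i in L_i for i ≠ α.
- Add to L_β a further m distinct, sufficiently large, *high* levels.
- Finally, add to every L_i a sufficiently negative *low* level.

Introduce a variable y_{iη} for each η ∈ L_i. With A_i denoting the i-th column of A, define

(4.4)  W = {y ≥ 0 : ∑_{i,η} A_i y_{iη} = b},

(4.5)  P = {y ∈ W : ℓ(y) ≤ 0},  where ℓ(y) = ∑_{i,η} η y_{iη}.

The map x_i = ∑_η y_{iη} sends each face of W onto a face of Q, *over* which it is said to lie. The system (4.4) is nondegenerate. A vertex of W consists of a vertex v of Q together with one level for each index in B(v).

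Call a vertex of W *kept* if ℓ < 0 there, and *cut* if ℓ > 0. We choose the high levels, and then the low level, so that:

(4.6)  a vertex using a high level and no low level is cut;

(4.7)  a vertex using a low level is kept.

The signs at the remaining vertices are given by (4.3). In particular ℓ vanishes at no vertex. Hence P, with the slack variable σ = −ℓ, is of the form (2.1) with r+1 equations. The face of W using only low levels lies in P, and we identify it with Q.

Two further facts follow from (4.3) and (4.6):

(4.8)  a kept vertex using no low level lies over one of v₁, …, v_{k−2};

(4.9)  over each vertex of Q, the *top* vertex, which uses the largest levels, is cut.

For (4.9), note that β is basic at v₁, …, v_{k−2}, so that the top vertices over these use a high level.

The 2-faces of W are of two kinds. Those lying over a vertex or an edge of Q are triangles or quadrilaterals, and we call them *auxiliary*. Every other one is a *copy* of a 2-face E of Q, obtained by choosing one level for each index in the support of E.

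### 4.2 Proof of Proposition 1

Fix a coherently oriented map on the normal fan of P. For a 2-face X of W put

e(X) = w(X ∩ P) − 1,

with e(X) = 0 if X ∩ P is empty. By Lemma 1(a), e(X) = 0 if X ∩ P has at most four edges. This holds in particular if X has at most two kept vertices. Also e(X) ≤ 1 if X is auxiliary.

Let Y be a 3-face of W with a kept vertex. Call an edge of Y *crossing* if it joins a kept vertex to a cut one. The facets of Y ∩ P are the nonempty sets X ∩ P, for the facets X of Y, together with the section Y ∩ {ℓ = 0} when it is nonempty. The section has one vertex for each crossing edge. Lemma 1(a) and (b) therefore give the following rule.

(4.10)  If Y has at most four crossing edges, the numbers e(X), taken over the facets of Y, have an even sum. If in addition all but two of them are known to vanish, those two are equal.

The cut vertices of any face induce a connected subgraph, as one sees by following edges on which ℓ increases. Since Y is simple, (4.10) applies whenever Y has at most two cut vertices.

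**Step 1: e vanishes on the auxiliary faces.**

Only quadrilaterals with exactly one cut vertex need attention. Let z be a cut vertex over v. Let p and q be kept neighbors of z, at least one of which lies over v. The edges zp and zq span an auxiliary face X, and we write [p,q]_z = e(X) ∈ Z/2. Every quadrilateral in question arises in this way.

Suppose that p, q, p′ are three kept neighbors of z, at least two of which lie over v. They span a 3-face lying over a vertex or an edge of Q, and z is its only cut vertex. Its facets not containing z are uncut triangles or quadrilaterals. By (4.10),

(4.11)  [p,q]_z + [p,p′]_z + [q,p′]_z = 0.

For i ∈ B(v), let zⁱ be obtained from z by giving i the low level. This is a kept neighbor of z lying over v. By (4.11), there is a function g_z : B(v) → Z/2 such that [zⁱ, zʲ]_z = g_z(i) + g_z(j) for i ≠ j.

Say that a neighbor p of z has *type* i if the variable leaving the basis on the edge zp has index i. If p and q have the same type and one of them lies over v, they span a triangle, so [p,q]_z = 0. Now let p and q have different types i and j, with q over v. By (4.11) we can replace p by zⁱ, and then q by zʲ, without changing the bracket. Thus in all cases

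(4.12)  [p,q]_z = g_z(type of p) + g_z(type of q).

Next let z and z′ be adjacent cut vertices, over v and v′. Let π : B(v) → B(v′) be the pivot bijection, or the identity if v = v′. For distinct i, j ∈ B(v), consider the 3-face Y spanned at z by z′, zⁱ and zʲ. All its facets are auxiliary. By (4.7), its only cut vertices are z and z′.

The facets of Y containing both or neither of z and z′ have e = 0. Exactly two facets remain, one at z and one at z′. By (4.10),

[zⁱ, zʲ]_z = [p,q]_{z′},

where p and q are reached from z′ by entering the low variables of i and j, respectively. If i ∈ B(v′), then p lies over v′ and has type i. Otherwise the edge z′p leads back to a vertex over v, and p has type π(i). The same holds for j, and at least one of i and j belongs to B(v′). Hence (4.12) gives

g_z(i) + g_z(j) = g_{z′}(π(i)) + g_{z′}(π(j)).

In other words,

(4.13)  g_{z′}∘π − g_z is constant.

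By (4.9) and (4.13), the functions g_z at the top vertices form a labeling of Q. They are constant because Q is mixing. Any cut vertex is joined to a top vertex through cut vertices, by raising its levels one at a time. So every g_z is constant by (4.13), and (4.12) completes the step.

**Step 2: comparison of copies.**

Two copies of E which differ in the level of one index are facets of a common 3-face Y. Every vertex of Y lies in one of them, and all other facets of Y are auxiliary. By Step 1 and (4.10), the two copies have the same value of e if Y has at most four crossing edges.

We claim that

(4.14)  e(X) = w(E) − 1 for every copy X of E with at most two cut vertices.

Change the level of one index i to the low level, obtaining a copy X′. A cut vertex of X′ has x_i = 0 by (4.7), and so belongs to X. Thus the 3-face joining X and X′ has at most two cut vertices, and e(X) = e(X′). Repeating this until all levels are low proves (4.14).

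In particular, (4.14) applies to every copy using a low level. Indeed, its cut vertices lie on the edge, if there is one, where the corresponding variable vanishes.

Consider now a copy X of E using no low level. If E ≠ F, then E and F share at most two vertices, so e(X) = 0 by (4.8). If E = F and X uses a high level, then X has no kept vertex, by (4.6) and (4.8).

There remain the copies F₂, …, F_{k−2} of F, where F_s gives α the level λ_α + t_s and gives each other index i the level λ_i. The kept vertices of F_s lie over v₁, …, v_s. Hence e(F₂) = 0. The 3-face joining F_s and F_{s+1} has exactly four crossing edges:

- their common edge, over v_k v₁;
- the edge of F_s over v_s v_{s+1};
- the edge of F_{s+1} over v_{s+1} v_{s+2};
- the edge between their two vertices over v_{s+1}.

Therefore e(F_s) = 0 for all s. But F_{k−2} has only two cut vertices, so (4.14) yields w(F) = 1. This is (4.1).

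**Step 3: the sections.**

Suppose that w = 1 on all 2-faces of Q. By Steps 1 and 2, e vanishes on every 2-face of W. The only other 2-faces of P are the sections Y ∩ {ℓ = 0}. Such a section is a facet of Y ∩ P, all of whose other facets have winding number one. By Lemma 1(b), it has winding number one as well. This is (4.2).

**Step 4: P is mixing.**

Take a labeling of P. The slack σ is basic throughout the face Q. Ignoring σ on this face gives a labeling of Q, so at its vertices the label is constant on the basic variables other than σ.

The same is true at every kept vertex, since such a vertex is joined to Q by lowering its levels one at a time, with σ remaining basic.

Finally, F₃ ∩ P is a pentagon having σ as a side. By Lemma 2, at a kept vertex of this pentagon σ has the same label as two other basic variables. The label is therefore constant on the whole basis. ∎

### 4.3 Proofs of Theorems 3 and 4

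*Proof of Theorem 3.* Let Q = F be a polygon with k = r+1 edges, which is mixing by Example 1. Construct P as in Section 4.1. By Proposition 1, every coherently oriented map on its normal fan has all winding numbers equal to one. The H-property follows from Lemma 1(c).

The system for P has k − 1 = r equations. Including σ, the number of its variables is

(k−2) + (m+2) + 2(k−2) + 1 = 3r + m.

Each variable defines a facet: the low variables and σ vanish somewhere on F₂ ∩ P, and the others vanish on Q. So P has dimension 2r+m and 3r+m facets. Take m = n − 2r.

Consider the copy of F in which α has the low level and every other index i has the level λ_i. Its only cut vertex lies over v_k, so its intersection with P has k+1 = r+2 edges. No 2-face can have more. ∎

*Proof of Theorem 4.* Write Q in the form (2.1). If r ≤ 2, Theorem 1 allows us to take P = Q. Otherwise Example 2 gives a mixing polytope Q₀ with a face having the same normal fan as Q.

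Let E₁, …, E_t be the 2-faces of Q₀ with at least five edges. For j = 1, …, t, apply Proposition 1 to Q_{j−1} and its face E_j, obtaining a mixing polytope Q_j. Put P = Q_t.

A coherently oriented map on the normal fan of P induces one for each face Q_j, with the same winding numbers. By (4.1), w(E_j) = 1 for every j. Together with Lemma 1(a), this gives w = 1 on all 2-faces of Q₀. By (4.2), the same holds successively for Q₁, …, Q_t. Lemma 1(c) shows that the map is a homeomorphism. ∎

**Example 3:** The smallest case of Theorem 3 can be written with small integers. Let Q be the pentagon

x₁ + x₃ = 2,  x₂ + x₄ = 2,  x₁ + x₂ + x₅ = 3,  x ≥ 0.

In the coordinates (x₁, x₂), its vertices v₁, …, v₅ are (0,0), (2,0), (2,1), (1,2), (0,2). Thus α = 1 and β = 4. Conditions (4.3), (4.6) and (4.7) hold with λ = 2x₂ − 2x₄, t₂ = 1, t₃ = −1, high level 2 and low level −7. The sets of levels are

L₁ = {1, −1, −7},  L₂ = {2, −7},  L₃ = L₅ = {0, −7},  L₄ = {2, −2, −7}.

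The polytope (4.5) has dimension 9 and 13 facets, and its normal fan has branching number six. On this fan, (1.1) has a unique solution for every h if and only if the Jacobian determinants of G are nonzero and of one sign.

We close with a question which is not settled here. By Theorems 2 and 3, the least excess of rays over dimension for a complete simplicial fan with the H-property and branching number above four is exactly four. For the least dimension of such a fan, our results show only that it lies between four and nine.
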